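\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,parskip,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{No-Regret Learning With a Spending Plan:\\ Price the Idle Rounds!}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit budget-constrained online decision making in which the input distributions change adversarially and the learner is handed a \emph{spending plan}. Stradi, Castiglioni, Marchesi, Gatti and Kroer showed that a dual algorithm then has regret $\widetilde O(\sqrt T/\rho_{\min})$ against the best sequence of decisions that respects the plan, where $\rho_{\min}$ is the smallest entry of the plan. We give a simpler proof for the same algorithm. Once a resource runs out, we assign it the price $1/\rho_{\min}$. The learner's own Lagrangian then dominates the baseline in conditional expectation in \emph{every} round, and the theorem follows from the Azuma--Hoeffding inequality at the fixed horizon $T$. The argument extends in a few lines to full and bandit feedback, to plans with vanishing entries, and to baselines that deviate from the plan. We also show that the original inequality needs a small correction when ties are broken at random among superpolynomially many resources, and we supply it.
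\end{abstract}

\section{Introduction}

This paper concerns a learner who makes $T$ decisions, each of which earns a reward and draws on $m$ limited resources. The problem comes in two forms. $(i)$ In \emph{online resource allocation} (ORA), the current reward and cost functions are shown before the decision. $(ii)$ In \emph{online learning with resource constraints} (OLRC), they are shown afterwards, either entirely (\emph{full feedback}) or only at the chosen decision (\emph{bandit feedback}).

Both forms admit regret $\widetilde O(\sqrt T)$ on i.i.d.\ inputs \citep{bks,blm}, and neither admits sublinear regret on adversarial ones \citep{bg,isss}. \citet{source} get around this obstacle by giving the learner a spending plan, which divides the budget among the rounds, and by holding the baseline to that plan. Their main theorem (Theorem~3.2 there) concerns a dual algorithm for ORA built on any regret minimizer with regret bound $R^D_T$. It states that, with probability at least $1-2\delta$, the dynamic regret satisfies
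\begin{equation}\label{eq:original}
\mathfrak R_T\le 1+\frac1{\rho_{\min}}+\frac{2}{\rho_{\min}}R^D_T+\Big(8+\frac8{\rho_{\min}}\Big)\sqrt{2T\ln\frac T\delta}.
\end{equation}
Their Theorem~4.2 is the counterpart for OLRC.

\paragraph{Contributions} We give a short proof of the main theorem, all of which is in Appendix~\ref{app:ora}. Its only outside ingredient is the Azuma--Hoeffding inequality. The idea is to continue the sequence of dual prices through the \emph{idle} rounds that follow the exhaustion of a resource, pricing that resource at $1/\rho_{\min}$. At this price, the allowance of an idle round is worth at least $1$, and no decision earns more than that. Hence in every round
\[
\text{reward}\;+\;\text{price}\cdot(\text{planned spending}-\text{spending})
\]
has conditional mean at least the reward of the baseline. Over the whole horizon the plan adds up to the budget, so the price terms add up to little more than the dual regret.

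The resulting bound has no $\ln T$ factor. It implies \eqref{eq:original} for every $m$ if the algorithm picks pure maximizers, and for every tie-breaking rule if $m\le T^{225}$. With neither proviso, \eqref{eq:original} is false (Proposition~\ref{prop:counter}), and we prove it with the coefficient of $R^D_T$ doubled. The same method gives the OLRC theorems and both extensions of \citet{source}.

\paragraph{Comparison with \citep{source,blm}} The original proof rests on four lemmas (B.1, 3.1, E.1 and E.2 there). Three of its steps are absent from ours.
\begin{enumerate}
\item It cuts the run at the depletion time $\tau$, loses $T-\tau$, and recovers the loss from the tail of the plan in a two-case argument. Our sums run to $T$, and we never estimate when the budget runs out.
\item Since $\tau$ is random, it needs concentration at all times simultaneously. We need it at time $T$ only.
\item It selects a near-optimal baseline sequence and proves concentration for the realized Lagrangian of that sequence, whose range is of order $1/\rho_{\min}$. For us the ORA baseline is only a lower bound on a conditional mean. We concentrate the learner's Lagrangian, whose range is at most $2$.
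\end{enumerate}
The shortest related argument we know is the proof of Theorem~1 of \citet{blm}, which bounds the expected regret on i.i.d.\ inputs and also works up to the depletion time. The per-round weak duality step and the dual comparator supported on a depleted resource are both found there, and we claim neither. What we add is to use that comparator as the price of the idle rounds, and to apply concentration to the resulting full-length sequence. Appendix~\ref{app:related} discusses other related work.

\section{Preliminaries}

We use the model of \citet{source}, in vector notation. There is a set $\mathcal X$ of strategies, and $\Xi$ is the set of probability measures on it, called mixtures. In round $t\in[T]$ an adversary selects a distribution, from which functions $f_t:\mathcal X\to[0,1]$ and $c_t:\mathcal X\to[0,1]^m$ are drawn. Their means are $\bar f_t$ and $\bar c_t$. The learner plays $x_t\in\mathcal X$, earns $f_t(x_t)$ and spends $c_t(x_t)$. A void strategy $x^\varnothing$ always earns and spends nothing. We write $h(\xi)=\E_{x\sim\xi}[h(x)]$, identify strategies with Dirac mixtures, compare vectors coordinatewise, and take all choices to be measurable.

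Every resource starts with budget $B=\rho T$. The spending plan is a known sequence $b_1,\dots,b_T\in[0,1]^m$ with $\sum_t b_t=B\mathbf 1$, and $\rho_{\min}=\min_{t,i}b_t[i]$. Until Section~\ref{sec:ext} we assume $\rho_{\min}>0$ and put
\[
\Lambda=1/\rho_{\min},\qquad \mathcal L=\{\lambda\in\mathbb R^m_{\ge0}:\|\lambda\|_1\le\Lambda\}.
\]

\paragraph{Performance Metrics} The dynamic baseline chooses a separate mixture for each round, and the fixed baseline chooses one for all rounds:
\begin{align*}
\OPT_{\mathcal D}&=\sum_{t=1}^T v_t,\quad\text{where } v_t=\sup\{\bar f_t(\xi):\xi\in\Xi,\ \bar c_t(\xi)\le b_t\},\\
\OPT_{\mathcal H}&=\sup\Big\{\sum_{t=1}^T\bar f_t(\xi):\xi\in\Xi,\ \bar c_t(\xi)\le b_t\text{ for all }t\Big\}.
\end{align*}
The dynamic regret is $\mathfrak R_T=\OPT_{\mathcal D}-\sum_t f_t(x_t)$, and the static regret is $R_T=\OPT_{\mathcal H}-\sum_t f_t(x_t)$. In ORA we let the adversary react to the past. In OLRC we take the sequence of distributions to be fixed in advance. This is implicit in \citet{source}, whose concentration step treats the optimal mixture as deterministic.

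\paragraph{Regret Minimizers} A regret minimizer repeatedly outputs a decision and then receives a reward function, or only its value at that decision under bandit feedback. All our full-feedback reward functions are linear. Following \citet{source}, regret bounds are normalized by the payoff range. Thus a bound $R^A_T$ for a range of length $w$ means that, after any number of rounds up to $T$, no fixed decision would have earned more than $wR^A_T$ above the minimizer. Under bandit feedback this event is required to have probability at least $1-\delta_P$. The dual minimizer $\mathcal R^D$ works on $\mathcal L$ with range $[-\Lambda,\Lambda]$. The primal minimizer $\mathcal R^P$ works on $\Xi$ with range $[-\Lambda,1+\Lambda]$.

\section{Online Resource Allocation}

Algorithm~\ref{alg:ora} is the dual algorithm of \citet{source}.\footnote{The original pseudocode keeps updating its regret minimizers after a resource runs out, which has no effect on the play. Like the original, we assume that the maximum is attained. It is then attained by a pure strategy as well.} A round is \emph{active} if at its start every resource has at least one unit left, and \emph{idle} otherwise. Nothing is spent in an idle round, so all later rounds are idle too.

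\begin{algorithm}[ht]
\caption{Dual algorithm for ORA \citep{source}}\label{alg:ora}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State If the round is idle, play $x_t=x^\varnothing$ and go to the next round
\State Get $\lambda_t$ from $\mathcal R^D$, and observe $f_t$ and $c_t$
\State Choose $\xi_t\in\arg\max_{\xi\in\Xi}\{f_t(\xi)-\ip{\lambda_t}{c_t(\xi)}\}$ and play $x_t\sim\xi_t$
\State Give $\mathcal R^D$ the reward function $\lambda\mapsto\ip{\lambda}{c_t(\xi_t)-b_t}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results}

The proofs for this section are in Appendix~\ref{app:ora}. If there are idle rounds, let $j$ be the least index of a resource with less than one unit left, and let $\mu=\Lambda e_j$, where $e_j$ is the $j$-th unit vector. Otherwise let $\mu=0$. For the analysis, set
\begin{equation}\label{eq:extend}
\lambda_t=\mu\quad\text{and}\quad\xi_t=x^\varnothing\qquad\text{in every idle round.}
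\end{equation}
In every round, active or idle, the price $\lambda_t$ is then determined before $f_t$ and $c_t$ are drawn. The overspending caused by sampling $x_t$ from $\xi_t$ is
\[
\Delta=\max_{i\in[m]}\Big(\sum_{t=1}^T\big(c_t(x_t)[i]-c_t(\xi_t)[i]\big)\Big)^+ .
\]
The first step bounds the total value of the unspent allowances.

\begin{lemma}\label{lem:price}
Every run satisfies $\sum_{t=1}^T\ip{\lambda_t}{b_t-c_t(\xi_t)}\le\Lambda(1+2R^D_T+\Delta)$.
\end{lemma}

The second step shows that this value and the learner's reward together cover the baseline, which gives the main theorem.

\begin{theorem}\label{thm:ora}
For every $\delta\in(0,1)$, Algorithm~\ref{alg:ora} satisfies, with probability at least $1-\delta$,
\[
\mathfrak R_T\le\Lambda\,(1+2R^D_T+\Delta)+\sqrt{2T\ln(1/\delta)}.
\]
If every $\xi_t$ is pure, then $\Delta=0$. In general, $\Delta\le\sqrt{(T/2)\ln(m/\delta)}$ with probability at least $1-\delta$.
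\end{theorem}

With exponential weights as $\mathcal R^D$ (Lemma~\ref{lem:hedge}), the regret is $O\big(\sqrt{T\ln(2m/\delta)}/\rho_{\min}\big)$.

\begin{remark}[Relation to the original statement]
Theorem~\ref{thm:ora} gives \eqref{eq:original} whenever $\Delta\le8\sqrt{2T\ln(T/\delta)}$. This always holds for pure maximizers, and it holds with probability at least $1-\delta$ for arbitrary maximizers if $m\le T^{225}$. The original proof shows no dependence on $m$ because its Lemma~E.1, which is valid for a fixed multiplier, is applied to a multiplier that depends on the run. Appendix~\ref{app:many} shows that \eqref{eq:original} can fail for very large $m$, and that it holds without any restriction once $2R^D_T$ is replaced by $4R^D_T$.
\end{remark}

\section{Online Learning with Resource Constraints}

In OLRC the maximization step is handed to the primal regret minimizer, which gives Algorithm~\ref{alg:olrc}. We treat both kinds of feedback at once by writing $z_t=\xi_t$ under full feedback and $z_t=x_t$ under bandit feedback.

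\begin{algorithm}[ht]
\caption{Primal-dual algorithm for OLRC \citep{source}}\label{alg:olrc}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State If the round is idle, play $x_t=x^\varnothing$ and go to the next round
\State Get $\lambda_t$ from $\mathcal R^D$ and $\xi_t$ from $\mathcal R^P$, and play $x_t\sim\xi_t$
\State Give $\mathcal R^P$ the function $r^P_t=f_t-\ip{\lambda_t}{c_t}$ (full feedback) or the value $r^P_t(x_t)$ (bandit feedback)
\State Give $\mathcal R^D$ the reward function $\lambda\mapsto\ip{\lambda}{c_t(z_t)-b_t}$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results}

We keep convention \eqref{eq:extend} and define $\Delta$ with $z_t$ in place of $\xi_t$. Under full feedback we put $\delta_P=0$. The proof of the next theorem, in Appendix~\ref{app:olrc}, adds the primal regret to the previous argument.

\begin{theorem}\label{thm:olrc}
For every $\delta\in(0,1)$, Algorithm~\ref{alg:olrc} satisfies, with probability at least $1-\delta-\delta_P$,
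\[
R_T\le\Lambda\,(1+2R^D_T+\Delta)+(1+2\Lambda)R^P_T+(3+\Lambda)\sqrt{(T/2)\ln(1/\delta)}.
\]
Under bandit feedback, $\Delta=0$. Under full feedback, $\Delta\le\sqrt{(T/2)\ln(m/\delta)}$ with probability at least $1-\delta$.
\end{theorem}

\section{Extensions}\label{sec:ext}

The two extensions of \citet{source} come from the same proofs, as Appendix~\ref{app:ext} shows. Appendix~\ref{app:constants} compares all our bounds with the original ones.

\subsection{Arbitrarily Small $\rho_{\min}$}

Let $\gamma=T^{-1/4}$. The \emph{meta-algorithm} of \citet{source} runs Algorithm~\ref{alg:ora} or~\ref{alg:olrc} with the full budget $B$, with $(1-\gamma)b_t$ in place of $b_t$, and with $\Lambda=1/(\gamma\rho)$.

\begin{theorem}\label{thm:meta}
For every plan, including plans with $\rho_{\min}=0$, the meta-algorithm satisfies Theorems~\ref{thm:ora} and~\ref{thm:olrc} with $\Lambda=T^{1/4}/\rho$ and with $T^{3/4}$ added to the regret bounds.
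\end{theorem}

The original analysis needs a separate proof by contradiction that the budget lasts long enough (Lemma~5.1 there). We only observe that the withheld budget $\gamma B$ can pay an allowance of $1/\Lambda$ in every idle round, however many there are.

\subsection{Baselines Deviating from the Plan}

Fix vectors $\epsilon_1,\dots,\epsilon_T\in\mathbb R^m_{\ge0}$, and relax the constraints of both baselines to $\bar c_t(\xi)\le b_t+\epsilon_t$. \citet{source} also keep the total budget constraint, which can only lower the baselines.

\begin{theorem}\label{thm:error}
Against the relaxed baselines, Theorems~\ref{thm:ora}, \ref{thm:olrc} and~\ref{thm:meta} hold with $\Lambda\sum_t\|\epsilon_t\|_\infty$ added to the regret bounds.
\end{theorem}

\appendix
\section*{Appendix}
\begin{itemize}
\item Appendix~\ref{app:related} discusses related work and the origin of the ingredients.
\item Appendix~\ref{app:ora} contains the entire proof of the main theorem.
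\item Appendices~\ref{app:olrc} and~\ref{app:ext} carry it over to OLRC and to the extensions.
\item Appendix~\ref{app:compare} compares our statements with the original ones.
\item Appendix~\ref{app:tech} states the two textbook results that we cite.
\end{itemize}

\section{Related Works}\label{app:related}

\paragraph{Online Resource Allocation} \citet{blm} analyze dual mirror descent with a constant spending target. Time-varying targets appear in \citet{jlz}, \citet{bkk} and \citet{single}. Theorem~3 of the last paper bounds the expected regret for an arbitrary target sequence, with one resource and a bounded ratio of reward to cost. For replenishable budgets, \citet{replenish} bound the expected regret by inserting the indicator of the active rounds and then controlling the number of the other rounds. Comparing the greedy decision with the void action is a standard device, which they use to bound the multipliers.

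\paragraph{Online Learning with Resource Constraints} The use of a primal and a dual regret minimizer in a Lagrangian game is due to \citet{isss}. \citet{cck} use the dual set $\mathcal L$ and a comparator supported on a depleted resource, with a union bound over the depletion time. Shrinking the budget by a constant factor close to one is also an established idea \citep{ad}. With different algorithms, and under an assumption on the ratio of reward to cost, \citet{pacing} compete with experts whose cumulative spending stays close to a plan. The model, the algorithms and the regret rates in the present paper are those of \citet{source}, as is the mixing of the baseline with the void strategy in Appendix~\ref{app:ext}.

\section{Proofs for Online Resource Allocation}\label{app:ora}

We write $\E_t$ for expectation given the earlier rounds, the distribution selected for round $t$, and $\lambda_t$.

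\begin{proof}[Proof of Lemma~\ref{lem:price}]
Apply the guarantee of $\mathcal R^D$ to the active rounds, with comparator $\mu\in\mathcal L$. The idle rounds can be added to both sides, because $\lambda_t=\mu$ there. Using $\sum_t b_t\le B\mathbf 1$ and the definition of $\Delta$, we get
\[
\sum_{t=1}^T\ip{\lambda_t}{b_t-c_t(\xi_t)}
\le 2\Lambda R^D_T+\sum_{t=1}^T\ip{\mu}{b_t-c_t(\xi_t)}
\le 2\Lambda R^D_T+\Lambda\Delta+\Big\langle\mu,\,B\mathbf 1-\sum_{t=1}^Tc_t(x_t)\Big\rangle .
\]
The last term is at most $\Lambda$, since $\mu$ prices only a resource with less than one unit left.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ora}]
Let $Y_t=f_t(x_t)+\ip{\lambda_t}{b_t-c_t(\xi_t)}$. We claim that in every round
\begin{equation}\label{eq:claim}
\E_t[Y_t]\ge v_t\qquad\text{and}\qquad|Y_t-\ip{\lambda_t}{b_t}|\le1.
\end{equation}
In an idle round, $Y_t=\ip{\lambda_t}{b_t}=\Lambda b_t[j]\ge1\ge v_t$. In an active round, the choice of $\xi_t$ gives, for every $\xi$ with $\bar c_t(\xi)\le b_t$,
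\begin{equation}\label{eq:weak}
\E_t[Y_t]=\E_t\big[f_t(\xi_t)+\ip{\lambda_t}{b_t-c_t(\xi_t)}\big]\ge\bar f_t(\xi)+\ip{\lambda_t}{b_t-\bar c_t(\xi)}\ge\bar f_t(\xi).
\end{equation}
Also, comparing $\xi_t$ with $x^\varnothing$ gives $0\le\ip{\lambda_t}{c_t(\xi_t)}\le f_t(\xi_t)\le1$. This proves \eqref{eq:claim}.

By the Azuma--Hoeffding inequality (Lemma~\ref{lem:azuma} with $w=2$), with probability at least $1-\delta$,
\[
\sum_{t=1}^Tf_t(x_t)+\sum_{t=1}^T\ip{\lambda_t}{b_t-c_t(\xi_t)}=\sum_{t=1}^TY_t\ge\OPT_{\mathcal D}-\sqrt{2T\ln(1/\delta)}.
\]
Lemma~\ref{lem:price} now gives the regret bound.

If every $\xi_t$ is pure, then $x_t=\xi_t$ and $\Delta=0$. In general, given the past, $c_t$ and $\xi_t$, the variable $-c_t(x_t)[i]\in[-1,0]$ has mean $-c_t(\xi_t)[i]$. Lemma~\ref{lem:azuma}, with $w=1$ and failure probability $\delta/m$ for each $i$, gives the bound on $\Delta$.
\end{proof}

\section{Proofs for OLRC}\label{app:olrc}

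\begin{proof}[Proof of Theorem~\ref{thm:olrc}]
The proofs of Lemma~\ref{lem:price} and of the claims about $\Delta$ do not use the maximization step, so they hold with $z_t$ in place of $\xi_t$.

Fix a mixture $\xi$ that is feasible for $\OPT_{\mathcal H}$. Let $g_t=r^P_t(\xi)-r^P_t(z_t)$ in active rounds and $g_t=0$ in idle rounds. The primal guarantee gives $\sum_tg_t\le(1+2\Lambda)R^P_T$ with probability at least $1-\delta_P$; under bandit feedback, this follows by averaging the guarantee over $x\sim\xi$. Put
\[
Z_t=f_t(x_t)+\ip{\lambda_t}{b_t-c_t(z_t)}+g_t .
\]
In an idle round, $Z_t=\ip{\lambda_t}{b_t}\ge1\ge\bar f_t(\xi)$. In an active round,
\[
Z_t=\big[f_t(x_t)-f_t(z_t)\big]+f_t(\xi)+\ip{\lambda_t}{b_t-c_t(\xi)}.
\]
The bracket has conditional mean zero, so
\begin{equation}\label{eq:weak2}
\E_t[Z_t]=\bar f_t(\xi)+\ip{\lambda_t}{b_t-\bar c_t(\xi)}\ge\bar f_t(\xi).
\end{equation}
In every round, $Z_t-\ip{\lambda_t}{b_t}\in[-1-\Lambda,2]$. Lemmas~\ref{lem:azuma} and~\ref{lem:price} therefore give, with probability at least $1-\delta-\delta_P$,
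\[
\sum_{t=1}^T\bar f_t(\xi)\le\sum_{t=1}^Tf_t(x_t)+\Lambda(1+2R^D_T+\Delta)+(1+2\Lambda)R^P_T+(3+\Lambda)\sqrt{(T/2)\ln(1/\delta)}.
\]
The left side is deterministic, and the right side does not involve $\xi$. As the left side increases to $\OPT_{\mathcal H}$, these events decrease, so their intersection obeys the same probability bound.
\end{proof}

\section{Proofs for the Extensions}\label{app:ext}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
Define the allowance $\beta_t=(1-\gamma)b_t$ in active rounds and $\beta_t=\gamma\rho\mathbf 1$ in idle rounds. It is determined by the past, and in active rounds it is the target that the algorithm uses. Moreover,
\[
\sum_{t=1}^T\beta_t\le\big((1-\gamma)B+\gamma\rho T\big)\mathbf 1=B\mathbf 1,
\qquad\text{and}\qquad \Lambda\beta_t=\mathbf 1\ \text{ in idle rounds.}
\]
Outside \eqref{eq:weak} and \eqref{eq:weak2}, Appendices~\ref{app:ora} and~\ref{app:olrc} use nothing else about the plan, so we may replace $b_t$ by $\beta_t$ in Lemma~\ref{lem:price}, $Y_t$ and $Z_t$. As comparator in \eqref{eq:weak}, $g_t$ and \eqref{eq:weak2}, take $\xi'=(1-\gamma)\xi+\gamma x^\varnothing\in\Xi$, where $\xi$ is feasible for the original baseline. In active rounds, $\bar c_t(\xi')\le\beta_t$ and $\bar f_t(\xi')\ge\bar f_t(\xi)-\gamma$. The lower bounds on the conditional means thus drop by at most $\gamma T=T^{3/4}$ in total.
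\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
The expected cost of the comparator ($\xi$, or $\xi'$ for the meta-algorithm) now exceeds the target of an active round by at most $\epsilon_t$. So the last inequality in \eqref{eq:weak} and in \eqref{eq:weak2} loses at most $\ip{\lambda_t}{\epsilon_t}\le\Lambda\|\epsilon_t\|_\infty$. No other step uses feasibility.
\end{proof}

\section{Relation to the Original Bounds}\label{app:compare}

Nothing in this appendix is used in the proofs above.

\subsection{Constants}\label{app:constants}

Let $S=\sqrt{2T\ln(T/\delta)}$, so that $\sqrt{(T/2)\ln(1/\delta)}\le S/2$. Suppose that $\Delta=0$ or $m\le T^{225}$. Our bound on $\Delta$ is then at most $15S/2$. The square-root terms in our theorems, including $\Lambda\Delta$, add up to at most $(3/2+8\Lambda)S$ in ORA and under full feedback, with total failure probability $2\delta$. Under bandit feedback they add up to at most $(3+\Lambda)S/2$. The corresponding terms in Theorems~3.2, 4.2 and~D.3 of \citet{source} are $(8+8\Lambda)S$, $(8+8\Lambda)S$ and $(4+4\Lambda)S$, and our remaining terms all appear in their bounds.

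For the meta-algorithm, their square-root terms are $14\Lambda\sqrt{T\ln(T/\delta)}+(8+4\Lambda)S\ge(8+13\Lambda)S$ in ORA and under full feedback, and $(4+4\Lambda)S$ under bandit feedback. The surplus covers our additive term $\Lambda$, since $S\ge1$ for $T\ge2$; for $T=1$ the bounds are trivial. Finally, their error term $\Lambda\sum_t\|\epsilon_t\|_1$ is at least ours.

\subsection{Very Many Resources}\label{app:many}

The dependence on $m$ can be charged to the dual regret, by the standard conversion of regret bounds into tail bounds \citep{rs}.

\begin{lemma}
In ORA and under full feedback, $\Delta\le2R^D_T+\sqrt{(T/2)\ln(1/\delta)}$ with probability at least $1-\delta$. Hence \eqref{eq:original} and its full-feedback counterpart hold for all $m$ and all mixtures once $2R^D_T$ is replaced by $4R^D_T$.
\end{lemma}

\begin{proof}
Let $d_t=c_t(x_t)-c_t(\xi_t)$. Feed the rewards $\lambda\mapsto\ip{\lambda}{d_t}$ to a fresh copy of $\mathcal R^D$, and call its outputs $\nu_t$. Then
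\[
\Lambda\Delta=\max_{\lambda\in\mathcal L}\sum_t\ip{\lambda}{d_t}\le2\Lambda R^D_T+\sum_t\ip{\nu_t}{d_t}.
\]
Given the past, $\nu_t$, $c_t$ and $\xi_t$, the variable $-\ip{\nu_t}{d_t}$ has mean zero and lies in a known interval of length $\Lambda$. Apply Lemma~\ref{lem:azuma}.
\end{proof}

The same lemma gives the original bounds for the meta-algorithm for every $m$, because they contain a spare term $14\Lambda R^D_T$. For \eqref{eq:original}, some change is unavoidable.

\begin{proposition}\label{prop:counter}
Fix $\delta\in(0,1/2)$. There are instances with $T\to\infty$ and $m=2^{\sqrt T}+1$, together with a dual regret minimizer and a tie-breaking rule, on which Algorithm~\ref{alg:ora} violates \eqref{eq:original} with probability tending to one.
\end{proposition}

\begin{proof}
\emph{The instance.} Let $q$ be a large even integer, and put $n=q^2$, $T=n^2$, $k=3q^3$ and $s=q^3/2$. Split the rounds into $n$ consecutive blocks of length $n$. There is a resource $0$, and one resource for each $\sigma\in\{\pm1\}^n$. All entries of the plan are $1/2$, so $\Lambda=2$. The non-void strategies are the pairs $(a,u)\in\{0,1\}\times\{\pm1\}$. In block $h$, the pair $(a,u)$ earns $a$, spends $a/2$ of resource $0$, and spends $(1+\sigma_hu)/2$ of resource $\sigma$. Let $\xi^a$ be uniform on $(a,\pm1)$. The mixture $\xi^1$ follows the plan, so $\OPT_{\mathcal D}=T$.

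\emph{The algorithm.} Let $W=\{T-2k+1,\dots,T-k\}$. Consider the script that prescribes $(\lambda_t,\xi_t)=(2e_0,\xi^0)$ for $t\in W$ and $(\lambda_t,\xi_t)=(0,\xi^1)$ otherwise. In both cases $\xi_t$ is a maximizer for $\lambda_t$, and we break ties accordingly. The scripted dual reward is $-\lambda[0]/2$ in $W$ and $0$ elsewhere. The script thus incurs dual regret $1$ in each round of $W$ and none elsewhere.

Let $\mathcal R^D$ follow the script until it receives an unscripted reward function, and then run exponential weights on the $N$ remaining rounds. The switching round costs at most $4$. By Lemma~\ref{lem:hedge}, the later rounds cost at most $4\sqrt{(N/2)\ln(m+1)}\le3\sqrt{Nn}$. If the switch precedes $W$, the regret never exceeds $4+3\sqrt{Tn}=4+k$. Otherwise it never exceeds $k+4+3\sqrt{2kn}$. So $2\Lambda R^D_T=k+o(q^3)$ is a valid worst-case bound, and the right side of \eqref{eq:original} is $k+o(q^3)$.

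\emph{The regret.} The run follows the script in all active rounds. Draw the signs $u_1,\dots,u_T$ in advance, and let $S_h$ be their sum over block $h$. Put $U=\sum_{h\le n-q/2}|S_h|$; these blocks make up the first $T-s$ rounds. If round $T-s+1$ is active, a resource $\sigma$ that matches the signs of the $S_h$ has by then lost $(T-s+U)/2<T/2$, so $U<s$. But $U$ has mean $(\sqrt{2/\pi}+o(1))q^3$ and variance at most $q^4$, and $\sqrt{2/\pi}>1/2$. By Chebyshev's inequality, the last $s$ rounds are idle with probability tending to one. The rounds of $W$ earn nothing either, so in that event $\mathfrak R_T\ge k+q^3/2$.
\end{proof}

The example also applies to the full-feedback bound. There $\OPT_{\mathcal H}=T$, and a primal minimizer that follows the script in the same way has regret $O(\sqrt T)=o(q^3)$, because the scripted mixtures are maximizers and there are only five strategies.

\section{Technical Lemmas}\label{app:tech}

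The following are Lemma~A.7 and Theorem~2.2 of \citet{cbl}, in the form we need. The second is used only for examples.

\begin{lemma}[Azuma--Hoeffding]\label{lem:azuma}
Let $Y_1,\dots,Y_T$ be bounded random variables adapted to a filtration $(\mathcal G_t)_{t=0}^T$. Suppose that each $Y_t$ lies in an interval of length $w$ with $\mathcal G_{t-1}$-measurable endpoints. Then, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sum_{t=1}^TY_t\ge\sum_{t=1}^T\E[Y_t\mid\mathcal G_{t-1}]-w\sqrt{(T/2)\ln(1/\delta)}.
\]
\end{lemma}

\begin{lemma}[Exponential weights]\label{lem:hedge}
Consider linear rewards with a range of length $w$ on a polytope with $M$ vertices. Exponential weights on the vertices, tuned for $N$ rounds, has regret at most $w\sqrt{(N/2)\ln M}$ after any number of rounds up to $N$.
\end{lemma}

\end{document}
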